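# Reflexivity and Opial's condition characterize the Banach spaces with convergent deterministic algorithms for fixed point set-constrained split equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the real Banach spaces in which the fixed point set-constrained split equilibrium problem can be solved by a deterministic algorithm. The mappings are nonexpansive and are accessed through their values. The bifunctions are pseudomonotone, satisfy mild regularity conditions, and are accessed through diagonal subgradients. All other computations are unrestricted. We prove that a weakly convergent algorithm exists if and only if a strongly convergent one exists, if and only if the space is reflexive and satisfies Opial's condition. We also prove that normalized Lipschitz problems on a class of spaces can be solved with a number of evaluations depending only on the accuracy if and only if every ultraproduct of the class is reflexive and satisfies Opial's condition. The positive statements tolerate evaluation errors, and the negative statements hold even for exact evaluations. In particular, for $1<p<\infty$ and $p\ne2$, the space $\ell_p$ has a strongly convergent algorithm but no uniform bound on the number of evaluations.

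**Keywords:** nonexpansive mappings; split equilibrium problem; split common fixed point problem; Opial's condition; diagonal subgradient; oracle complexity; ultraproduct

## 1 Introduction

The split feasibility problem of Censor and Elfving [1] couples two convex constraints through a linear operator. Censor and Segal [2] replaced the two sets by fixed point sets, and Dinh, Son and Anh [3] added an equilibrium condition on each side.

Let $X_1,X_2$ be real Banach spaces and let $A:X_1\to X_2$ be bounded and linear. Let $C\subset X_1$ and $D\subset X_2$ be closed and convex, let $T:C\to C$ and $V:D\to D$ be nonexpansive, and let $f:C\times C\to\mathbb R$ and $g:D\times D\to\mathbb R$. The *fixed point set-constrained split equilibrium problem* is

$$
\text{find } x^*\in C \text{ such that }
\begin{cases}
x^*\in\operatorname{Fix}T, & f(x^*,y)\ge0\quad\forall y\in C,\\
Ax^*\in\operatorname{Fix}V, & g(Ax^*,v)\ge0\quad\forall v\in D.
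\end{cases}
\tag{1}
$$

Its solution set is denoted by $S$. We say that (1) is posed *in $X$* if $X_1=X_2=X$.

Gebrie and Wangkeeree [4] treated (1) in Hilbert spaces, using values of $T$ and $V$, diagonal subgradients of $f$ and resolvents of $g$. They identify a weak cluster point as a solution by means of Opial's condition [5]. Their further passage to norm convergence fails in infinite dimensions: their first algorithm contains the iteration $x^{k+1}=(x^k+Tx^k)/2$, which need not converge strongly [6]. Their work nevertheless raises a basic question. Is Opial's condition a device of the proof, or is it needed for (1) to be solvable at all?

The ingredients of (1), taken separately, do not need it. For one nonexpansive mapping, the residual can be reduced at a uniform rate in every normed space [7, 8], and Halpern's iteration converges strongly in uniformly smooth spaces [9]. Lipschitz convex minimization has dimension-free complexity in $L_p$ for $1<p<\infty$ [10].

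Banach space results for split problems concern convex constraints [11], use classes of mappings defined through the duality mapping [12], or combine Opial's condition with convexity and smoothness hypotheses [13]. The method of [14] handles a nonexpansive mapping by metric projections, but each step uses the values of the mapping on an entire set. All of these results give sufficient conditions, and we know of no earlier characterization.

In this paper we answer the question for deterministic algorithms, under Condition A below.

- **Convergence (Theorem 3.6).** Problem (1) has a weakly convergent algorithm in $X$ if and only if $X$ is reflexive and satisfies Opial's condition. In that case it has a strongly convergent algorithm. No smoothness, strict convexity or separability is assumed.
- **Complexity (Theorem 3.7).** For normalized problems, the number of evaluations has a bound depending only on the accuracy if and only if the same two properties hold in all ultraproducts. In infinite dimensions this forces type $2-\varepsilon$ and cotype $2+\varepsilon$ for all small $\varepsilon>0$.

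These theorems concern the information contained in evaluations. The auxiliary steps of our algorithm may be expensive, and our complexity bound is not explicit.

Several classical ideas are used. The cuts come from the shrinking projection method [15]. The rule that selects an iterate adapts the proof of the low basis theorem [16]; see [17] for computability questions in metric fixed point theory. The negative results use resisting oracles in the sense of [10]. The use of ultraproducts to obtain uniform bounds is in the spirit of [18].

Section 2 fixes the hypotheses and the meaning of an algorithm. Section 3 proves the two characterizations, and Section 4 applies them to particular spaces.

## 2 Preliminary

We write $B$ for the closed unit ball, $B(x,r)=x+rB$, and $\rightharpoonup$ for weak convergence.

**Definition 2.1** A Banach space satisfies *Opial's condition* if $x_n\rightharpoonup x$ and $y\ne x$ imply
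$$\liminf_n\|x_n-x\|<\liminf_n\|x_n-y\|.$$

Let $\mathcal U$ be a free ultrafilter on $\mathbb N$. The *ultraproduct* of Banach spaces $X_i$ consists of the classes $[x^i]$ of bounded sequences, with $\|[x^i]\|=\lim_{\mathcal U}\|x^i\|$. We use the following facts from [19].

- The ultraproduct of a sequence of convex subsets is closed and convex.
- Finite-dimensional subspaces of the ultraproduct embed almost isometrically into $\mathcal U$-almost all $X_i$.
- A separable space that is finitely representable in $X$ embeds isometrically into the ultrapower of $X$.

**Lemma 2.1** (Goebel, Lim; see [20]) *Every bounded sequence in a Banach space has a subsequence $\{u_n\}$ such that $r=\inf_x\limsup_n\|u_n-x\|$ is unchanged on passing to further subsequences. In particular, $\liminf_n\|u_n-x\|\ge r$ for every $x$.*

**Lemma 2.2** (James [21]) *If $X$ is not reflexive and $0<\theta<1$, there are vectors $x_j$ and functionals $\varphi_l$ of norm at most one with $\varphi_l(x_j)=\theta$ for $l\le j$ and $\varphi_l(x_j)=0$ for $l>j$.*

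For a bifunction vanishing on the diagonal, put
$$\partial_\varepsilon f(x,x)=\{w\in X_1^*: f(x,y)\ge\langle w,y-x\rangle-\varepsilon\ \ \forall y\in C\}.$$
We impose the following on $f$, and likewise on $g$.

**Condition A**

(A1) $f(x,x)=0$ and $f(x,\cdot)$ is convex for every $x\in C$.

(A2) $f(\cdot,y)$ is upper semicontinuous in norm for every $y\in C$.

(A3) If $f(x^*,y)\ge0$ for all $y\in C$, then $f(y,x^*)\le0$ for all $y\in C$.

(A4) The mapping $x\mapsto\partial_0f(x,x)$ has a selection that is bounded on bounded sets.

Neither paramonotonicity nor weak continuity is required. Unlike [4], we access $g$ in the same way as $f$.

**Definition 2.2** An *instance* is a problem (1) satisfying Condition A with $S\ne\emptyset$.

A *query* to $T$ at $x\in C$ with tolerance $\varepsilon\ge0$ is answered by some $u$ with $\|u-Tx\|\le\varepsilon$. A query to $f$ is answered by some $w\in\partial_\varepsilon f(x,x)$, and these answers remain bounded on bounded sets of queries. Queries to $V$ and $g$ are defined similarly.

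An *algorithm* knows the spaces and $C,D,A$. In each round it makes finitely many queries and outputs a point. Its choices are arbitrary functions of the known data and the previous answers. It is *weakly (strongly) convergent* if, for every instance and all valid answers, its outputs converge weakly (strongly) to a point of $S$.

## 3 Main result

### 3.1 A strongly convergent algorithm

In this subsection the spaces are reflexive. We need two constructions.

Let $c^k\in C$ be points submitted to $f$, with answers $w^k$. Call $\{c^k\}$ *saturated* if:

- every rational convex combination of its terms occurs in it infinitely often;
- for every rational convex combination $w$ of the $w^k$ and every integer $R\ge1$ with $C\cap RB\neq\emptyset$, some $c^k$ minimizes $w$ on $C\cap RB$.

A saturated sequence can be generated while an algorithm runs. It can also be made to contain any further sequence of points of $C$ produced along the way. Indeed, each round creates countably many requests, and a diagonal enumeration serves them all.

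Next, given closed balls $B_1,B_2,\dots$ and a nonempty set $W$, put $W^{(0)}=W$ and
$$
W^{(j)}=\begin{cases}W^{(j-1)}\cap B_j,&\text{if this set is nonempty},\\ W^{(j-1)},&\text{otherwise.}\end{cases}
$$
In the first case we say that $W$ *accepts* $B_j$.

**Algorithm 3.1**

*Initialization:* Put $K_0=C\cap A^{-1}D$. Choose $x^1\in K_0$ and tolerances $\varepsilon_k>0$ with $\varepsilon_k\to0$.

*Step 1:* Query $T$ at $x^k$ and $V$ at $Ax^k$ with tolerance $\varepsilon_k$. Call the answers $u^k$ and $v^k$.

*Step 2:* Generate the next terms $c^k\in C$ and $d^k\in D$ of saturated sequences containing all $x^i$ and all $Ax^i$, respectively. Query $f$ at $c^k$ and $g$ at $d^k$ with tolerance $\varepsilon_k$. Call the answers $w^k$ and $s^k$. Put $B_k=B(c^k,1/n_k)$, where $n_k=\#\{i\le k:c^i=c^k\}$.

*Step 3:* Let $K_k$ consist of the points $z\in K_{k-1}$ satisfying
$$
\begin{aligned}
\|u^k-z\|&\le\|x^k-z\|+\varepsilon_k, & \langle w^k,z-c^k\rangle&\le\varepsilon_k,\\
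\|v^k-Az\|&\le\|Ax^k-Az\|+\varepsilon_k, & \langle s^k,Az-d^k\rangle&\le\varepsilon_k.
\end{aligned}
\tag{2}
$$

*Step 4:* Let $R_k$ be the least positive integer with $K_k\cap R_kB\ne\emptyset$, and let $W_k$ be the weak closure of this intersection. Choose $x^{k+1}\in W_k^{(k)}$.

*Step 5:* Increase $k$ by one and return to Step 1.

**Remark 3.1** Nonexpansiveness and (A3) give $S\subset K_k$. Since $K_0$ is weakly closed, $x^{k+1}\in K_0$. Hence every step is well defined. The sets $K_k$ need not be convex.

**Lemma 3.1** *Let $\{c^k\}$ be saturated, let $z$ lie in its closure, and suppose that $\limsup_k\langle w^k,z-c^k\rangle\le0$. Let $\eta>0$, and let $k_0$ and $R>\|z\|$ be integers. Then there is a finite set $I\subset\{k\ge k_0:\|c^k-z\|<\eta\}$ such that*
$$\max_{k\in I}\langle w^k,y-z\rangle\ge-\eta\qquad\forall y\in C\cap RB.$$

*Proof* The set $K=\overline{\{c^k\}}\cap RB$ is convex and weakly compact. Given $y\in K$, choose $t\in(0,1)$ with $t\|y-z\|<\eta$, and a subsequence $c^{k_j}\to z+t(y-z)$. The corresponding answers are bounded, so
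$$\liminf_j\langle w^{k_j},y-z\rangle\ge0.$$
By weak compactness, there is a finite set $I$ of the required kind with $\max_{k\in I}\langle w^k,y-z\rangle>-\eta/2$ on $K$.

The minimax theorem, followed by rational approximation, gives a rational convex combination $w$ of these answers with $\langle w,y-z\rangle\ge-\eta$ on $K$. Since $K$ contains a minimizer of $w$ on $C\cap RB$, this inequality holds on all of $C\cap RB$. □

**Lemma 3.2** *The sequence $\{x^k\}$ converges strongly to a point that belongs to $W_k$ for all large $k$.*

*Proof* The integers $R_k$ are nondecreasing and bounded, so they eventually equal some $R$. From then on the $W_k$ form a decreasing sequence of nonempty weakly compact sets. Let $W$ be their intersection.

We claim that, for each $j$ and all large $k$, the sets $W_k$ and $W$ accept the same balls among $B_1,\dots,B_j$. Suppose this holds for $j-1$. If $W$ accepts $B_j$, then so does $W_k$. Otherwise the weakly compact sets $W_k^{(j-1)}\cap B_j$ eventually decrease and have empty intersection, so they are eventually empty. This proves the claim.

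Let $p$ be a weak cluster point of $\{x^k\}$. By the claim, $p\in W^{(j)}$ for every $j$. Thus every ball $B_j$ containing $p$ is accepted by $W$, and therefore contains $x^k$ for all large $k$.

By Mazur's theorem and saturation, $p\in\overline{\{c^k\}}$. Given $n$, choose a term of this sequence within $1/n$ of $p$. Its $n$th occurrence defines a ball $B_j$ of radius $1/n$ containing $p$. Hence $x^k\to p$. □

**Theorem 3.3** *If $X_1$ and $X_2$ are reflexive and satisfy Opial's condition, then Algorithm 3.1 is strongly convergent.*

*Proof* Let $p$ and $R$ be as in the preceding proof. By Kaplansky's theorem, for large $k$ the point $p$ lies in the weak closure of a countable subset of $K_k\cap RB$. The closed span of all these subsets is separable and reflexive, so its bounded sets are weakly metrizable. We can therefore choose $z_k\in K_k$ with $z_k\rightharpoonup p$.

Since $u^k\to Tp$ and $v^k\to VAp$, the inequalities (2) give
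$$
\begin{aligned}
\|Tp-z_k\|&\le\|p-z_k\|+o(1),\\
\|VAp-Az_k\|&\le\|Ap-Az_k\|+o(1).
\end{aligned}
$$
Also $Az_k\rightharpoonup Ap$. Opial's condition now yields $Tp=p$ and $VAp=Ap$.

The linear inequalities in (2) pass to weak limits, so Lemma 3.1 applies with $z=p$. For each $y\in C$ it provides indices $k_j\to\infty$ with $c^{k_j}\to p$ and $\liminf_j\langle w^{k_j},y-p\rangle\ge0$. By (A2),
$$
f(p,y)\ge\limsup_jf(c^{k_j},y)\ge\limsup_j\bigl(\langle w^{k_j},y-c^{k_j}\rangle-\varepsilon_{k_j}\bigr)\ge0.
$$
The same argument applies to $g$ at $Ap$. Thus $p\in S$. □

### 3.2 Necessity of reflexivity and Opial's condition

We show that, without Opial's condition, a fixed point can be displaced by a fixed amount after any finite number of exact evaluations.

**Lemma 3.4** *Let $Y$ be reflexive and fail Opial's condition. There are unit vectors $p_n\rightharpoonup p\ne0$ such that*
$$\liminf_n\|x-p_n\|\ge1\qquad\forall x\in Y,\tag{3}$$
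*and one of the following holds.*

(N) *The function $\gamma(x)=\lim_{\mathcal U}\|x-p_n\|-1$ has a nowhere dense zero set.*

(F) *For some $\rho>0$, we have $\|p_n+h\|\le1+4^{-n}$ whenever $h\in\operatorname{span}\{p_m:m<n\}$ and $\|h\|\le\rho$.*

*Proof* Choose $u_n\rightharpoonup0$ and $a\ne0$ with $\lim\|u_n-a\|\le\lim\|u_n\|$. We may assume that $\{u_n\}$ is as in Lemma 2.1.

By reflexivity, the function $x\mapsto\limsup\|u_n-x\|$ attains its infimum $r$. If $0$ is a minimizer, then so is $a$. Hence there is a minimizer $b\ne0$. We have $\|u_n-b\|\to r$, and $r>0$ because $u_n\rightharpoonup0$. The vectors $p_n=(u_n-b)/\|u_n-b\|$ satisfy (3) and converge weakly to $p=-b/r$.

If (N) fails, then $\gamma$ vanishes on a ball $B(b',\rho)$ with $b'\ne p$. Thus $\lim_{\mathcal U}\|p_n-b'+h\|=1$, uniformly for $h$ in compact subsets of $\rho B$. Inductively choose a subsequence of $\{p_n-b'\}$ whose norms tend to one and whose normalizations satisfy (F). These normalizations still satisfy (3), and they converge weakly to $p-b'\ne0$. □

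Call a mapping an *elementary contraction* if it has the form
$$x\mapsto G(\|x-q_1\|,\dots,\|x-q_m\|),$$
where $G:[0,\infty)^m\to\frac32B$ has finite-dimensional range and Lipschitz constant less than one for the maximum norm.

**Lemma 3.5** *In the setting of Lemma 3.4, put $\delta=\|p\|/10$, and let $\varphi$ be a norm-one functional with $\varphi(p)=\|p\|$. There is a rule for answering successive queries $x_1,x_2,\ldots\in Y$ by points $y_1,y_2,\ldots\in\delta B$ with the following properties.*

(a) *For every finite or infinite sequence of queries, there is a $\frac12$-Lipschitz mapping $U:Y\to\delta B$ that vanishes outside $5B$ and satisfies $Ux_k=y_k$ for all $k$.*

(b) *After finitely many queries, there is also an elementary contraction $U'$ that vanishes outside $5B$ and satisfies $U'x_k=y_k$ for all $k$. Moreover, $U'$ is identically equal to $q$ near some point $q$ that has not been queried and satisfies $\varphi(q)\ge8\delta$.*

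*Proof* **Case (N).** The function $\gamma$ is nonnegative and $1$-Lipschitz, and $\gamma(x)\ge\|x\|-2$. We maintain a polygonal path $\Gamma:[0,L]\to Y$ from $0$ to a point $z$, parametrized by length, with $L<\delta$. Initially $L=0$. The answers have the form $y_i=\Gamma(h_i)$, where
$$
|h_i-h_l|\le\tfrac12\|x_i-x_l\|,\qquad 0\le h_i\le\min\{L,\tfrac12(5-\|x_i\|)_+\},\tag{4}
$$
$$
L-h_i<\tfrac12\gamma(x_i-z).\tag{5}
$$

When $x_k$ arrives, first extend the path by a short segment so that its new endpoint satisfies $\gamma(x_k-z)>0$. By (N), the segment can be so short that $L<\delta$ and the earlier inequalities (5) are preserved. Then put
$$
h_k=\min\Bigl\{L,\ \tfrac12(5-\|x_k\|)_+,\ \min_{i<k}\bigl(h_i+\tfrac12\|x_k-x_i\|\bigr)\Bigr\}.
$$
As a function of $x_k$, the right-hand side is $\frac12$-Lipschitz and equals $h_i$ at $x_i$. So (4) is preserved.

To check (5) for $i=k$, consider which term attains the minimum. For the first, use $\gamma(x_k-z)>0$. For the second,
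$$L-h_k\le\delta+\tfrac12(\|x_k\|-5)<\tfrac12(\|x_k\|-2-\delta)\le\tfrac12\gamma(x_k-z).$$
For the third, use (5) at $x_i$ and the Lipschitz property of $\gamma$.

For $\frac12\le c<1$, define
$$
H_{c,L}(x)=\min\Bigl\{L,\ c(5-\|x\|)_+,\ \inf_i\bigl(h_i+c\|x-x_i\|\bigr)\Bigr\}.
$$
By (4), $H_{c,L}(x_i)=h_i$. Property (a) holds with $U=\Gamma\circ H_{1/2,L}$, where we take the limiting path if there are infinitely many queries.

For (b), use (5) to choose $n$ with $\varphi(p_n)\ge9\delta$ such that $q=z+p_n$ satisfies
$$L+1<h_i+\|x_i-q\|\qquad\text{for all queries }x_i.$$
Then $q$ has not been queried and $\varphi(q)\ge8\delta$. Extend $\Gamma$ by the segment from $z$ to $q$. For $c$ close enough to one, $H_{c,L+1}=L+1$ near $q$. Hence $U'=\Gamma\circ H_{c,L+1}$ has the required properties.

**Case (F).** Put $\delta'=\min\{\delta,\rho/2\}$ and $N_0=\{2,3,\dots\}$. If $x_k$ repeats an earlier query or $\|x_k\|>4$, put $\chi_k=0$, $b_k=0$ and $N_k=N_{k-1}$. Otherwise define
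$$
\chi_k(x)=(1-\|x-x_k\|/r_k)_+,\qquad a_{k,n}=(1+2^{2-n}-\|x_k-p_n\|)_+,
$$
where $r_k\in(0,\frac12]$ is so small that $\chi_k$ vanishes at all earlier queries. By (3), $a_{k,n}\to0$ as $n\to\infty$. We can therefore choose an infinite set $N_k\subset N_{k-1}$ so sparse that
$$
\sum_{m\in N_k}a_{k,m}\le2^{-k}r_k\delta',\qquad
\sum_{m\in N_k,\ m>n}a_{k,m}\le2^{-k}r_k4^{-n}\quad(n\in N_k).\tag{6}
$$
Put $b_k=\sum_{m\in N_k}a_{k,m}p_m$. In either case, answer $y_k=\sum_{i\le k}\chi_i(x_k)b_i$. Property (a) holds with $U=\sum_i\chi_ib_i$.

For (b), suppose that $k$ queries have been made, and take a large $n\in N_k$. Separating the terms with $m<n$, $m=n$ and $m>n$, write
$$U=U^-+\sigma p_n+U^+.$$
Regard these terms as functions of the distances $\|x-x_i\|$. By (6), the Lipschitz constants of $U^-$, $\sigma$ and $U^+$ are at most $\rho/2$, $1/2$ and $4^{-n}$, respectively. Put $c=1-2^{-n}$ and
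$$
\sigma'(x)=\max\Bigl\{\sigma(x),\ \min\{1,\ c(1+2^{2-n}-\|x-p_n\|)\}\Bigr\},\qquad U'=U^-+\sigma'p_n+U^+.
$$
We have $\sigma'=\sigma$ outside $4B$. The same holds at every query in $4B$, because $\sigma(x_i)\ge a_{i,n}$ at its first occurrence. Thus $U'$ gives the same answers and vanishes outside $5B$.

For large $n$, (3) shows that $q=p_n$ has not been queried and that all $\chi_i$ vanish near $q$. Since $c(1+2^{2-n})>1$, we get $U'=q$ near $q$. Also $\varphi(q)\ge8\delta$ and $\|U'\|\le1+\delta$.

Finally, suppose that all the distances involved change by at most $d$, and write $\Delta$ for the resulting changes. Then $|\Delta\sigma'|\le cd$ and $\|\Delta U^-\|\le\rho cd$. Convexity of the norm and (F) give
$$
\|\Delta U'\|\le\max_\pm\|\Delta U^-\pm cd\,p_n\|+4^{-n}d\le\bigl(c(1+4^{-n})+4^{-n}\bigr)d.
$$
The coefficient of $d$ is less than one, so $U'$ is an elementary contraction. □

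**Theorem 3.6** *For a real Banach space $X$, the following are equivalent.*

(i) *$X$ is reflexive and satisfies Opial's condition.*

(ii) *Problem (1) in $X$ has a strongly convergent algorithm that uses only positive tolerances.*

(iii) *Problem (1) in $X$ has a weakly convergent algorithm, with exact queries allowed.*

*Proof* Theorem 3.3 gives (i)⇒(ii), and (ii)⇒(iii) is clear. Suppose that (i) fails and that a weakly convergent algorithm exists. We construct exact answers on which its outputs do not converge weakly.

**The known data.** Choose a separable closed subspace $C$ of $X$ that fails (i). It has a closed subspace $Y$ of codimension two that also fails (i). This is clear if $C$ is not reflexive. Otherwise, take $u_n$ and $a$ as in the proof of Lemma 3.4, choose $Y$ containing $a$, and project the $u_n$ onto $Y$. This changes them by a sequence tending to zero in norm.

Choose $e_1,e_2\in C$ and biorthogonal functionals $t,s\in X^*$ vanishing on $Y$. Put
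$$Ax=x-t(x)e_1-s(x)e_2,\qquad D=Y,\qquad T=\mathrm{Id},\qquad g=0.$$
Functionals on $Y$ are extended to $X$ by the Hahn–Banach theorem.

**Answers for $f$.** We maintain a growing list of continuous affine functions and a nondegenerate compact interval $J$. At a query $x$, first shrink $J$ so that $s(x)\notin J$. Add to the list an affine function of $s$ that is positive at $x$ and nonpositive when $s\in J$. Record the maximum of the listed functions at $x$, which is positive, and answer with the gradient of a function attaining it.

Whenever a function is added to the list, here or below, multiply it by a small positive number. Choose this number so that the gradient has norm at most one and the function lies below the recorded maximum at every earlier query.

Let $\psi$ be the supremum of zero and all functions ever listed. Suppose that the listed functions are simultaneously nonpositive at some point of $C$. Then $\psi$ is convex and $1$-Lipschitz, and
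$$f(x,y)=\psi(y)-\psi(x)$$
satisfies Condition A. All the answers are exact subgradients. The equilibrium points of $f$ are precisely the points of $C$ at which every listed function is nonpositive.

**A movable point.** We divide the rounds into stages. Stage $j$ has a point $z_j\in Y$ and a number $r_j>0$, with $z_1=0$ and $r_{j+1}\le r_j/2$. We will specify answers for $V$ and possibly some additional listed functions, called *pins*. For a fixed $\delta>0$ and a fixed norm-one $\varphi\in Y^*$, they will have three properties.

(P1) If stage $j$ never ends, some nonexpansive $V$ is consistent with all answers. For $x\in C$, the condition $Ax\in\operatorname{Fix}V$ together with nonpositivity of the pins is equivalent to $Ax=z$, for one point $z$ with $\|z-z_j\|\le\delta r_j$.

(P2) Stage $j$ can be ended after any round, with $\|z_{j+1}-z_j\|\le2r_j$ and $\varphi(z_{j+1}-z_j)\ge8\delta r_j$.

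(P3) If every stage ends, some nonexpansive $V$ is consistent with all answers and fixes $z_\infty=\lim z_j$. The pins are nonpositive whenever $Ax=z_\infty$.

Suppose first that $Y$ is reflexive. Take $\delta$ and $\varphi$ from Lemma 3.5, and use no pins. At the start of stage $j$ we have a strict contraction $V_j$, consistent with all earlier answers, that equals $z_j$ near the unqueried point $z_j$. Initially $V_1=0$. Choose $r_j$ so that $V_j$ is constant on $B(z_j,6r_j)$ and this ball contains no earlier query to $V$.

Start the rule of Lemma 3.5 afresh. Answer a query $x$ by $V_jx+r_jy$, where $y$ is the rule's answer to $(x-z_j)/r_j$. Both mappings
$$
V_j+r_jU\Bigl(\frac{\,\cdot-z_j}{r_j}\Bigr),\qquad V_j+r_jU'\Bigl(\frac{\,\cdot-z_j}{r_j}\Bigr)
$$
are consistent with the answers. They are strict contractions, because near every point one of the two summands is constant.

The first mapping has its unique fixed point in $B(z_j,\delta r_j)$, which proves (P1). To end the stage, take the second as $V_{j+1}$ and put $z_{j+1}=z_j+r_jq$. This gives (P2). The $V_j$ converge uniformly, and their limit gives (P3).

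Suppose next that $Y$ is not reflexive. Put $V=\mathrm{Id}$ and $r_j=2^{-j}$. Choose a norm-one $F\in Y^{**}\setminus Y$ and a norm-one $\varphi$ with $8\delta:=F(\varphi)>0$. The kernel of $F$ separates the points of $Y$. By separability, it contains a sequence $\{\varphi_m\}$ that does so as well.

In round $m$ of the whole run, list the pins $x\mapsto\pm\varphi_m(Ax-z_j)$, where $j$ is the current stage. To end the stage after round $m$, use Helly's lemma to choose $v\in Y$ with
$$\|v\|\le2,\qquad\varphi(v)=8\delta,\qquad\varphi_1(v)=\dots=\varphi_m(v)=0,$$
and put $z_{j+1}=z_j+r_jv$. Every pin vanishes at all later points $z_i$, so (P1)–(P3) hold.

**Oscillation.** At the start of stage $j$, add to the list the function
$$
\ell_j(x)=2-(-1)^jt(x)-\frac{\varphi(Ax-z_j)}{\delta r_j}.
$$
End the stage as soon as a new output $x$ satisfies $(-1)^jt(x)\ge\frac12$. Let $s_*$ be a point common to all the intervals $J$.

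Suppose that stage $j$ never ends, and take $z$ from (P1). At
$$x=z+3(-1)^je_1+s_*e_2$$
we have $\ell_j(x)\le0$. For $i<j$, (P2) gives $\varphi(z-z_i)\ge7\delta r_i$, and hence $\ell_i(x)<0$. Thus the answers come from an instance with a solution. Every solution satisfies $Ax=z$ and $\ell_j(x)\le0$, so it has $(-1)^jt(x)\ge1$. Weak convergence of the outputs to such a point would end the stage, a contradiction.

Hence every stage ends. By (P2) and (P3), all the answers come from one instance with the solution $z_\infty+s_*e_2$. On this instance, $t$ is at least $\frac12$ at infinitely many outputs and at most $-\frac12$ at infinitely many others. This contradicts weak convergence. □

**Remark 3.2** The instances just constructed have $g=0$, and the recorded maxima are exact values of $\psi$. The conclusion therefore persists if the algorithm may also use resolvents of $g$, as in [4], and values of $f$.

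### 3.3 Uniform bounds on the number of evaluations

Call an instance *normalized* if $C,D\subset B$, $\|A\|\le1$, the bifunctions are $1$-Lipschitz in each variable, and subgradient answers have norm at most one. An *$\varepsilon$-solution* is a point $x\in C\cap A^{-1}D$ such that
$$
\|x-Tx\|\le\varepsilon,\quad\|Ax-VAx\|\le\varepsilon,\quad\inf_Cf(x,\cdot)\ge-\varepsilon,\quad\inf_Dg(Ax,\cdot)\ge-\varepsilon.
$$

**Theorem 3.7** *For a class $\mathcal X$ of real Banach spaces, the following are equivalent.*

(i) *Every ultraproduct of a sequence of spaces from $\mathcal X$ is reflexive and satisfies Opial's condition.*

(ii) *For each $\varepsilon>0$ there is $N$ such that, in every $X\in\mathcal X$, some algorithm finds an $\varepsilon$-solution of every normalized instance using at most $N$ queries of tolerance $1/N$.*

(iii) *The assertion of (ii) holds with exact queries.*

*Proof* The implication (ii)⇒(iii) is clear.

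**(i)⇒(ii).** Suppose that (ii) fails for some $\varepsilon$. For each $i$, choose $X_i\in\mathcal X$ and known data $C_i,D_i,A_i$ for which $i$ queries of tolerance $1/i$ do not suffice.

Call a history of queries and answers *$m$-undecided* if no continuation with at most $m$ further queries guarantees an $\varepsilon$-solution. The empty history for the $i$th data is $i$-undecided. If a history is $m$-undecided and $m\ge1$, every query has an answer that leaves it $(m-1)$-undecided. We always choose such answers. Consequently, during the first $i$ queries:

($*$) Some instance is consistent with the history, and no point is an $\varepsilon$-solution of all consistent instances.

Let $\widehat X,\widehat C,\widehat D,\widehat A$ be the ultraproducts. We query a point of $\widehat C$ by querying its representatives in $C_i$ and taking the class of the answers. We do the same for $\widehat D$. Any fixed query is answered for all large $i$, so this defines its answer in $\widehat X$ or $\widehat X^*$.

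In round $k$, submit a point $c^k\in\widehat C$ to $T$ and $f$, and a point $d^k\in\widehat D$ to $V$ and $g$. Then, for $i\ge4k$, choose a solution $z_k^i$ of an instance consistent with the history. Put $z_k=[z_k^i]$. Arrange that $\{c^k\}$ and $\{d^k\}$ are saturated and contain all $z_m$ and all $\widehat Az_m$, respectively.

The answers $u^k,w^k$ at $c^k$ satisfy $\|u^k-u^l\|\le\|c^k-c^l\|$. They also satisfy
$$
\|u^k-z_m\|\le\|c^k-z_m\|,\qquad\langle w^k,z_m-c^k\rangle\le0\qquad(m\ge k).\tag{7}
$$
In particular, $c^k\mapsto u^k$ extends to a nonexpansive mapping $\widehat T$ on $\overline{\{c^k\}}$.

By reflexivity, a subsequence of $\{z_m\}$ converges weakly to a point $z$. By Mazur's theorem, $z\in\overline{\{c^k\}}$. Approximating $z$ by terms $c^k$ in (7), we obtain along this subsequence
$$\liminf_m\|\widehat Tz-z_m\|\le\liminf_m\|z-z_m\|.$$
Opial's condition gives $\widehat Tz=z$.

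Put $\eta=\varepsilon/7$, and choose a rational convex combination $x$ of the $z_m$ with $\|x-z\|<\eta$. It occurs among the $c^k$, has representatives $x^i\in C_i\cap A_i^{-1}D_i$, and satisfies $\|\widehat Tx-x\|<2\eta$. By (7) and Lemma 3.1, there is a finite set $I$ with $\|c^k-x\|<2\eta$ for $k\in I$ and
$$\inf_{y\in\widehat C}\max_{k\in I}\langle w^k,y-x\rangle>-2\eta.$$

These strict inequalities hold for $\mathcal U$-almost all $i$. For the last one, a sequence of counterexamples would define a counterexample in $\widehat C$. Thus, after a fixed finite number of rounds and for almost all $i$, every consistent instance satisfies
$$
\|x^i-Tx^i\|\le3\eta,\qquad f(x^i,y)\ge-2\eta-4\eta-1/i\ge-\varepsilon\quad\forall y\in C_i.
$$
The term $4\eta$ comes from replacing the query point by $x^i$, once in $f$ and once in the subgradient inequality.

The same reasoning applies to $V$ and $g$ at $\widehat Az$ and $\widehat Ax$. So $x^i$ is an $\varepsilon$-solution of every consistent instance, contradicting ($*$).

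**(iii) implies reflexivity.** Suppose that some ultraproduct is not reflexive. By Lemma 2.2 and the Hahn–Banach theorem, for every $n$ some $X\in\mathcal X$ has vectors $x_1,\dots,x_n$ and functionals $\varphi_1,\dots,\varphi_n$ as in that lemma, with $\theta=\frac12$.

Take $C=D=B$, $A=T=V=\mathrm{Id}$ and $g=0$. Consider an algorithm making $N$ queries to $f$, and treat its output as query $N+1$. Put $\eta=1/(8(N+2))$ and $I_0=\{1,\dots,n\}$.

At the $k$th query $y_k$, choose $I_k\subset I_{k-1}$ on which the values $\varphi_l(y_k)$ differ by at most $\eta$. If $n$ is large, the pigeonhole principle lets us keep $|I_{N+1}|\ge2$. Define
$$
\ell_k=\tfrac14-\tfrac12\bigl(\varphi_{\min I_k}-\varphi_{\max I_k}\bigr)-k\eta,\qquad\psi=\max_{k\le N+1}\ell_k,
$$
and $f(x,y)=\psi(y)-\psi(x)$. For $m>k$ we have $\ell_m(y_k)\le\ell_k(y_k)$. An exact answer at $y_k$ can therefore be given using only $\ell_1,\dots,\ell_k$.

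Now $\psi(y_{N+1})\ge\frac18$, whereas $\psi(x_j)<0$ for $j=\min I_{N+1}$. The output is not a $\frac18$-solution. Since $N$ was arbitrary, (iii) fails.

**(iii) implies Opial's condition.** Suppose that an ultraproduct $Y$ of spaces $X_i\in\mathcal X$ is reflexive and fails Opial's condition. Take $p=[p^i]$ and $\delta$ from Lemmas 3.4 and 3.5. Let $\varphi^i$ be norming functionals for the $p^i$, and let $\varphi$ be the functional they define on $Y$. We work in balls of radius two and rescale at the end. Put
$$
D_i=2B,\quad C_i=\{x\in2B:\varphi^i(x)\ge5\delta\},\quad A=T=\mathrm{Id},\quad f=g=0.
$$

Fix a linear choice of representatives $y\mapsto(y^i)$ on $Y$. Run algorithms with $N$ queries to $V$ in all the $X_i$ simultaneously, again treating their outputs as a last query. Their $k$th queries define a point $x_k\in Y$. Answer them by the representatives of the point $y_k$ supplied by Lemma 3.5. At the end, take
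$$U'(x)=G(\|x-q_1\|,\dots,\|x-q_m\|)$$
and $q$ from part (b) of that lemma.

Choose $\beta:[0,\infty)\to[0,\infty)$ that fixes, and is constant near, each of the finitely many numbers $\|x_k-q_j\|$ and $\|q-q_j\|$. Its Lipschitz constant can be arbitrarily close to one. Define
$$
V_i(x)=\Bigl(G\bigl(\beta(\|x-q_1^i\|),\dots,\beta(\|x-q_m^i\|)\bigr)\Bigr)^i.
$$
On the finite-dimensional span of the range of $G$, the maps $y\mapsto y^i$ have norms tending to one along $\mathcal U$. Hence, for almost all $i$, the mapping $V_i$ is a contraction of $2B$ into itself. By the choice of $\beta$, it reproduces every answer exactly and fixes $q^i\in C_i$.

For almost all $i$, the answers have norm at most $2\delta$, while every point of $C_i$ has norm at least $5\delta$. An output in $C_i$ therefore has residual at least $3\delta$. After scaling by $\frac12$, it is not a $\delta$-solution. Since $\delta$ does not depend on $N$, (iii) fails. □

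## 4 Applications

We say that $X$ *has a complexity bound* if the class $\{X\}$ satisfies the conditions of Theorem 3.7.

**Corollary 4.1** *An infinite-dimensional space with a complexity bound has type $2-\varepsilon$ and cotype $2+\varepsilon$ for every $\varepsilon\in(0,1)$. For $1<p<\infty$ and $p\ne2$, the space $\ell_p$ has a strongly convergent algorithm but no complexity bound, and $L_p[0,1]$ has no weakly convergent algorithm.*

*Proof* For these $p$, Opial's condition holds in $\ell_p$ and fails in $L_p[0,1]$ [5]. Theorem 3.6 gives the statements about convergence.

If $\ell_p$ is finitely representable in $X$ for some $p\in[1,\infty]\setminus\{2\}$, the ultrapower of $X$ contains $L_p[0,1]$, or $c_0$ when $p=\infty$. So $X$ has no complexity bound.

By the Maurey–Pisier theorem [22], $\ell_{p_X}$ and $\ell_{q_X}$ are finitely representable in every infinite-dimensional $X$. Here $p_X$ is the supremum of its types and $q_X$ the infimum of its cotypes. A complexity bound therefore forces $p_X=q_X=2$. □

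**Corollary 4.2** *A separable Banach space has an equivalent norm for which (1) has a convergent algorithm if and only if it is reflexive. On the other hand, norms arbitrarily close to the usual norm of $\ell_2$ admit no weakly convergent algorithm.*

*Proof* Every separable Banach space has an equivalent norm satisfying Opial's condition [23], so Theorem 3.6 gives the first assertion.

For the second, let $P$ delete the first coordinate, and consider $\max\{\|x\|_2,(1+\eta)\|Px\|_2\}$ with $\eta>0$. For small $t>0$ and all $n\ge2$, the vectors $e_n$ and $e_n-te_1$ have the same norm. Thus Opial's condition fails. □

Requiring solvability in spaces of vector-valued functions singles out the setting of [4].

**Corollary 4.3** *For a real Banach space $X$, the following are equivalent: $X$ is isometrically a Hilbert space; problem (1) has a weakly convergent algorithm in $L_2([0,1];X)$; the space $\ell_2(X)$ has a complexity bound.*

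*Proof* The first assertion implies the others by Theorems 3.6 and 3.7. Either of the others implies Opial's condition in $L_2([0,1];E)$ for every subspace $E\subset X$ of dimension at most two. For the third assertion, use the fact that this space is finitely representable in $\ell_2(X)$.

Given $x,y\in E$, let $\xi$ be $1$-periodic with values $x$, $y$, $-x-y$ on the three thirds of $[0,1)$. Then $\xi(n\,\cdot)\rightharpoonup0$. With $Q=\|\cdot\|^2$, Opial's condition shows that $a=0$ minimizes
$$Q(x-a)+Q(y-a)+Q(x+y+a).$$
Hence $\nabla Q(x+y)=\nabla Q(x)+\nabla Q(y)$ for almost all $x,y$. Averaging in $y$ against a smooth compactly supported density shows that $\nabla Q$ agrees almost everywhere with a continuous mapping. This mapping is additive, hence linear. Thus $Q$ is quadratic on $E$, and $X$ satisfies the parallelogram law. □

**Example 4.1** A complexity bound for $X$ alone does not force $X$ to be isomorphic to a Hilbert space. Let
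$$X=\Bigl(\bigoplus_n\ell_{p_n}^{k_n}\Bigr)_2,\qquad p_n\to2,\qquad k_n^{|1/p_n-1/2|}\to\infty.$$
Spaces of this kind are studied in [24]. The distances of the summands from Euclidean spaces are unbounded, so $X$ is not isomorphic to a Hilbert space.

Taking coordinatewise limits decomposes the ultrapower as $X\oplus_2H$. The space $H$ is a Hilbert space, since the parallelogram law holds in $\ell_{p_n}$ up to a factor tending to one. The sum $X\oplus_2H$ is reflexive, and every weakly null sequence in it satisfies
$$\|u_n-a\|^2=\|u_n\|^2+\|a\|^2+o(1).$$
So Opial's condition holds, and $X$ has a complexity bound.

## 5 Conclusion

For deterministic algorithms based on evaluations and diagonal subgradients, reflexivity and Opial's condition are exactly the properties that make problem (1) solvable under Condition A. Whenever weak convergence can be guaranteed, so can strong convergence. For normalized problems, a uniform bound on the number of evaluations exists exactly when both properties pass to ultraproducts.

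We have not treated randomized algorithms. It also remains to find explicit bounds in the non-Hilbert spaces covered by Theorem 3.7, and inexpensive versions of Algorithm 3.1 in spaces such as $\ell_p$.
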